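# Fast Flexible LSQR with Finitely Many Preconditioners: Exact Worst-Case Convergence Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a fixed preconditioner, Fast Flexible LSQR (FaFLSQR) converges at the rate of LSQR. With a new preconditioner in every iteration, it can be as slow as steepest descent. We determine what happens in between, when $d\ge2$ symmetric positive definite preconditioners are used in an arbitrary order, in exact arithmetic. If every preconditioned matrix has condition number at most $\kappa$, where $\kappa>1$, then the worst-case asymptotic convergence factor, over problems of all sizes, is the root $\rho\in(0,1)$ of
$$(\rho^{-2}-1)(1-\rho^{2d-2})=4\kappa^2/(\kappa^2-1)^2 .$$
For $\kappa\ge2$, one digit of accuracy thus costs asymptotically of order $\kappa\min\{\sqrt d,\kappa\}$ iterations in the worst case. For ill-posed problems, we prove residual bounds that involve no condition number, one of them with the best possible constant $\sqrt{d-1}$. The worst cases occur already for diagonal preconditioners used cyclically on underdetermined problems. Flexible LSQR, which has one more long recurrence, satisfies none of these bounds: with two preconditioners and $\kappa=6$, it can stall for arbitrarily many iterations.

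## 1. Introduction

Consider the linear approximation problem
$$Ax\approx b,\qquad A\in\mathbb R^{m\times n},\quad b\in\mathbb R^m, \tag{1}$$
where $A$ is large and possibly rank deficient, and $b$ may contain noise. Flexible variants of LSQR [15] allow the preconditioner $M_j$ to depend on the iteration $j$. They include Flexible CGLS (FCGLS) [4], Flexible LSQR (FLSQR) [2], and the Fast Flexible LSQR (FaFLSQR) of Mikušová and Hnětynková [10]. FaFLSQR replaces one of the two long recurrences of FLSQR by a short one, and its iterates coincide with those of FCGLS.

The speed of FaFLSQR is known in two extreme cases. Suppose that all matrices $AM_j^{-1/2}$ have condition number at most $\kappa$. If $M_j$ is fixed, the method is preconditioned LSQR, with convergence factor $(\kappa-1)/(\kappa+1)$. If $M_j$ is otherwise unrestricted, the steepest descent factor $(\kappa^2-1)/(\kappa^2+1)$ holds, and Knyazev and Lashuk [7] showed that it cannot be improved. Their construction introduces a new preconditioner at every step.

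*How many different preconditioners does it take to lose the rate of LSQR?* The question is suggested by the orthogonality theorem for the Fast Flexible Golub–Kahan process [10, Theorem 1]. That theorem implies that any two basis vectors which received the same preconditioner $M$ are $M^{-1}$-orthogonal, whatever happened between them. So the relevant quantity should be the number of distinct preconditioners, and the number of switches should not matter.

To our knowledge, this dependence has not been determined. Golub and Ye [5] and Notay [14] analyze flexible conjugate gradients when the preconditioners approximate a fixed one. Bridson and Greif [1] apply several preconditioners simultaneously in every step, which gives a different method. Schedules for a finite list of preconditioners are learned from data in [8]. Güttel and Nyman [6] give a sharp bound for flexible GMRES in terms of the accuracy of the inner solves. The closest argument we know is the analysis of conjugate gradients by Nemirovsky and Yudin [13], which tolerates additional search directions; see [11]. Applied to the most frequently used of $d$ preconditioners, it suggests a slowdown by a factor of order $d$.

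*Key contribution:* We show that the worst-case slowdown is of order $\sqrt d$, until the steepest descent rate is reached. For $d\ge2$ symmetric positive definite preconditioners used in any order, we find the exact worst-case asymptotic convergence factor of FaFLSQR for every $\kappa>1$ (Theorems 3 and 5). The preconditioners need not commute or be close to each other. It follows that of order $\kappa^2$ distinct preconditioners are needed to produce a factor $1-O(\kappa^{-2})$. For ill-posed problems, we prove a residual bound with the optimal constant $\sqrt{d-1}$, and a bound of optimal order under polynomial decay of the singular values (Theorems 1, 2 and 5). FLSQR can violate all three bounds after a single change of preconditioner (Theorem 4).

Section 2 recalls the algorithms, and section 3 proves the convergence bounds. Section 4 treats FLSQR. Section 5 constructs the worst cases, and section 6 concludes. One auxiliary proof is given in the appendix. Exact arithmetic is assumed throughout.

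## 2. Flexible preconditioning of LSQR

Let $M_1,M_2,\dots$ be symmetric positive definite (SPD), let $x_0$ be given, and write $r_j=b-Ax_j$. Starting from $\beta_1u_1=r_0$ and $v_0=0$, the Fast Flexible Golub–Kahan process [10] computes
$$\alpha_jv_j=A^Tu_j-\beta_jv_{j-1},\qquad z_j=M_j^{-1}v_j,\qquad \beta_{j+1}u_{j+1}=Az_j-\sum_{l=1}^j(u_l^TAz_j)u_l, \tag{2}$$
with the scaling $z_j^Tv_j=\|u_j\|=1$. The FaFLSQR iterate $x_k$ minimizes $\|b-Ax\|$ over $x_0+\operatorname{span}\{z_1,\dots,z_k\}$.

FLSQR, whose quantities carry a tilde, differs only in the first formula of (2). It obtains $\tilde v_j$ by orthonormalizing $A^T\tilde u_j$ against $\tilde v_1,\dots,\tilde v_{j-1}$.

By the equivalence with FCGLS [10, section 4.2, Theorem 3], the FaFLSQR vector $z_j$ is a nonzero multiple of $M_j^{-1}A^Tr_{j-1}$. Hence
$$x_k=\arg\min\big\{\|b-Ax\|:\ x\in x_0+\operatorname{span}\{M_j^{-1}A^Tr_{j-1}:1\le j\le k\}\big\}. \tag{3}$$
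This is the only property of FaFLSQR that we use. If $A^Tr_j=0$, then $x_j$ is a least squares solution, and we put $x_k=x_j$ for $k>j$.

Our standing assumption is that
$$M_1,\dots,M_k\in\{P_1,\dots,P_d\},\qquad P_1,\dots,P_d\ \text{SPD}. \tag{4}$$
Each iteration is assigned to exactly one index $i$. Both the order and the matrices $P_i$ may be chosen adaptively during the run. By (3), multiplying a preconditioner by a positive number does not change the iterates.

We write
$$A_i=AP_i^{-1/2},\qquad C_i=A_iA_i^T=AP_i^{-1}A^T,\qquad \|x\|_{P_i}^2=x^TP_ix .$$
The singular values of $A_i$ are $\sigma_1(A_i)\ge\sigma_2(A_i)\ge\dots$, and $\kappa(A_i)$ is the ratio of the largest one to the smallest nonzero one. For symmetric matrices, $F\preceq G$ means that $G-F$ is positive semidefinite.

## 3. Convergence with finitely many preconditioners

We first derive the constraints that one preconditioner imposes on the convergence curve. They involve both the progress made in its own iterations and the progress made between them. The bounds follow by adding these constraints over all preconditioners.

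All three theorems of this section are trivial if $x_k$ is a least squares solution. We therefore assume that $A^Tr_j\ne0$ for $j\le k$.

### 3.1. Orthogonality properties

Define
$$t_j=\|r_j\|^{-2},\qquad w_j=t_jr_j,\qquad j=0,\dots,k .$$

**Lemma 1.** *We have $t_0<t_1<\dots<t_k$, and*
$$w_j^Tw_{j'}=t_j\quad(0\le j\le j'\le k),\qquad w_{j'}^TAM_j^{-1}A^Tw_{j-1}=0\quad(1\le j\le j'\le k). \tag{5}$$
*The vectors $w_0,w_1-w_0,\dots,w_k-w_{k-1}$ are pairwise orthogonal, and $\|w_j-w_{j-1}\|^2=t_j-t_{j-1}$. In particular, $w_0,\dots,w_k$ are linearly independent.*

*Proof.* By (3), $r_{j'}$ is orthogonal to $AM_j^{-1}A^Tr_{j-1}$ for all $j\le j'$, which is the second relation. These vectors span a space containing $r_j-r_{j'}$. Thus $r_j^Tr_{j'}=\|r_{j'}\|^2$, which is the first relation.

Since $r_{j-1}^TAM_j^{-1}A^Tr_{j-1}>0$, the second relation gives $r_j\ne r_{j-1}$. Hence $\|r_{j-1}\|^2-\|r_j\|^2=\|r_{j-1}-r_j\|^2>0$. The remaining statements follow from the first relation. ∎

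Now fix one preconditioner $P_i$, write $C=C_i$, and let $j_1<\dots<j_\nu$ be the iterations among $1,\dots,k$ that use it. Put $j_0=0$ and
$$\tau_l=t_{j_l-1},\qquad \tau_l'=t_{j_l},\qquad g_l=w_{j_l-1}^TCw_{j_l-1}>0,\qquad l=1,\dots,\nu .$$
Put also $\tau_{\nu+1}=t_k$ and $g_{\nu+1}=w_k^TCw_k>0$. Then $\tau_l<\tau_l'\le\tau_{l+1}$. The preconditioners are coupled by one fact:
$$\text{the intervals }[\tau_l,\tau_l']\text{ of all }d\text{ preconditioners have disjoint interiors and cover }[t_0,t_k]. \tag{6}$$

For a fixed preconditioner, the recurrences in the next lemma are a form of those behind the Gauss–Radau error bounds for conjugate gradients [9]. The lemma shows that they survive any number of intervening iterations.

**Lemma 2.** *Let $\mathcal W=\operatorname{span}\{w_0,\dots,w_k\}$.*

*(a) If $w^TCw<K\|w\|^2$ for all nonzero $w\in\mathcal W$, then there are numbers $c_0=0$ and $c_l\in(\tau_l,\tau_l')$ such that*
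$$\frac1{\tau_l-c_l}=\frac1{\tau_l-c_{l-1}}-\frac K{g_l},\qquad l=1,\dots,\nu, \tag{7}$$
*and $w_j^TCw_j<K(t_j-c_l)$ for $0\le l\le\nu$ and $j_l\le j\le k$.*

*(b) If $w^TCw>\|w\|^2$ for all nonzero $w\in\mathcal W$, then there are numbers $0=a_0<a_1<\dots<a_\nu$ such that*
$$\frac1{\tau_l+a_l}=\frac1{\tau_l+a_{l-1}}-\frac1{g_l},\qquad l=1,\dots,\nu, \tag{8}$$
*and $w_j^TCw_j>t_j+a_l$ for $0\le l\le\nu$ and $j_l\le j\le k$.*

*Proof.* Let $\mu=K$ in case (a) and $\mu=1$ in case (b). We construct numbers $\xi_l$ such that
$$S_l=\big[\,w_j^TCw_{j'}-\mu(t_{\min(j,j')}-\xi_l)\,\big]_{j,j'=j_l}^k$$
is negative definite in case (a), and positive definite with $\xi_l\le0$ in case (b). By Lemma 1 we can take $\xi_0=0$.

Suppose that $\xi_{l-1}$ is given, and put $f=\mu(\tau_l-\xi_{l-1})$. Since $j_l-1\ge j_{l-1}$, the matrix $S_{l-1}$ has a principal submatrix with the indices $j_l-1,\dots,k$. By (5), the first row of this submatrix is
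$$(g_l-f,\,-f,\,\dots,\,-f).$$
Definiteness gives $f>g_l>0$ in case (a). In case (b) it gives $g_l>f$, and $f>0$ because $\xi_{l-1}\le0$.

The Schur complement of the first entry is definite with the same sign. It equals $S_l$ if we define $\xi_l$ by
$$\mu(\tau_l-\xi_l)=f+\frac{f^2}{g_l-f}=\Big(\frac1f-\frac1{g_l}\Big)^{-1}.$$
In case (a) this number is negative, so $\xi_l>\tau_l$. In case (b) it exceeds $f$, so $\xi_l<\xi_{l-1}$.

Put $c_l=\xi_l$ in case (a) and $a_l=-\xi_l$ in case (b). Then (7) and (8) hold, and the diagonal of $S_l$ gives the inequalities for $w_j^TCw_j$. Taking $j=j_l$ in case (a) gives $c_l<\tau_l'$. ∎

### 3.2. Bounds for ill-posed problems

For $\delta\ge\min_x\|b-Ax\|$, define
$$R_i=\min\{\|x-x_0\|_{P_i}:\ \|b-Ax\|\le\delta\}.$$
If $\delta$ bounds the norm of the noise $b-Ax^{exact}$, then $R_i\le\|x^{exact}-x_0\|_{P_i}$. The next lemma uses orthogonality of gradients in the manner of [13].

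**Lemma 3.** *If $\chi:=1-\delta/\|r_k\|>0$, then $\chi^2\sum_{l=1}^{\nu+1}g_l^{-1}\le R_i^2$.*

*Proof.* By (5), the vectors $A_i^Tw_j$ with $j\in\{j_1-1,\dots,j_\nu-1,k\}$ are pairwise orthogonal. Their squared norms are $g_1,\dots,g_{\nu+1}$. Let $x$ attain $R_i$. Since $w_j^Tr_0=1$ and $\|w_j\|\le1/\|r_k\|$,
$$(A_i^Tw_j)^TP_i^{1/2}(x-x_0)=w_j^Tr_0-w_j^T(b-Ax)\ge\chi .$$
Bessel's inequality finishes the proof. ∎

**Theorem 1.** *Assume (4) with $d\ge2$, and let $\delta\ge\min_x\|b-Ax\|$. Then the FaFLSQR residual satisfies*
$$\|r_k\|\le\delta+\frac{\sqrt{d-1}}{k+1}\Big(\frac1d\sum_{i=1}^d\|A_i\|^2R_i^2\Big)^{1/2}. \tag{9}$$

*Proof.* We may assume $\|r_k\|>\delta$. For each $i$, apply Lemma 2(a) with some $K_i>\|A_i\|^2$. Equation (7) and the inequality $g_{\nu+1}<K_i(t_k-c_\nu)$ give
$$K_i\sum_{l=1}^{\nu+1}\frac1{g_l}\ \ge\ \sum_{l=1}^{\nu}\frac1{c_l-\tau_l}+\sum_{l=1}^{\nu+1}\frac1{\tau_l-c_{l-1}} . \tag{10}$$
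This holds also for $\nu=0$. The $2\nu+1$ denominators on the right are positive, and their sum is $t_k$.

Let $\Sigma$ be the sum of the right-hand sides of (10) over all $i$. It has $k$ denominators of the first kind. By (6), their sum $T$ is at most $t_k$. It has $k+d$ denominators of the second kind, with sum $dt_k-T$. The Cauchy–Schwarz inequality, with weight $d-1$ on the first kind and weight $1$ on the second, gives
$$\big((d-1)k+(k+d)\big)^2\le\Sigma\,\big((d-1)^2T+dt_k-T\big)\le\Sigma\,d(d-1)\,t_k .$$
The left-hand side is $d^2(k+1)^2$. By Lemma 3, $\chi^2\Sigma\le\sum_iK_iR_i^2$. Since $\chi^2/t_k=(\|r_k\|-\delta)^2$, we obtain (9) by letting $K_i\downarrow\|A_i\|^2$. ∎

**Remark.** For $d=1$, inequality (10) yields the classical LSQR factor $1/(2k+1)$; see [12]. For $d=k\ge2$, assumption (4) is no restriction, and the factor in (9) is of order $k^{-1/2}$. Theorem 1 also bounds the stopping index of the discrepancy principle. If $\|A_i\|R_i\le B$ for all $i$, $\delta>0$ and $\eta>1$, then $\|r_k\|\le\eta\delta$ as soon as $k+1\ge\sqrt{d-1}\,B/((\eta-1)\delta)$.

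The next result takes the decay of singular values into account.

**Theorem 2.** *Assume (4), and let $\delta\ge\min_x\|b-Ax\|$. Suppose that $P_i$ is used $k_i$ times, and let $\bar\sigma_i$ be the geometric mean of the $k_i$ largest singular values of $A_i$. If $\|r_k\|>\delta$, then*
$$\frac1{(\|r_k\|-\delta)^2}\ \ge\sum_{i:\,k_i\ge1}\Big(\frac{k_i}{\bar\sigma_iR_i}\Big)^2 . \tag{11}$$
*In particular, if $s\ge0$, $\sigma_j(A_i)\le\Gamma j^{-s}$ and $R_i\le R$ for all $i,j$, then for $k\ge1$*
$$\|r_k\|\le\delta+\mathrm e^{s}\,\Gamma R\,\frac{d^{\,s+1/2}}{k^{\,s+1}} . \tag{12}$$

*Proof.* Fix $i$ with $\nu=k_i\ge1$. By Lemma 1, both families
$$\hat u_l=\frac{w_{j_l}-w_{j_l-1}}{\sqrt{\tau_l'-\tau_l}},\qquad \hat v_l=\frac{A_i^Tw_{j_l-1}}{\sqrt{g_l}},\qquad l=1,\dots,\nu,$$
are orthonormal. By (5), the entry $\hat u_{l'}^TA_i\hat v_l$ vanishes for $l'>l$ and equals $-\sqrt{g_l/(\tau_l'-\tau_l)}$ for $l'=l$. The singular values of this triangular matrix do not exceed those of $A_i$. Its determinant therefore gives
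$$\prod_{l=1}^\nu \frac{g_l}{\tau_l'-\tau_l}\le\bar\sigma_i^{2\nu}.$$
By the inequality of arithmetic and geometric means,
$$\sum_{l=1}^\nu(\tau_l'-\tau_l)\cdot\sum_{l=1}^\nu\frac1{g_l}\ge\frac{\nu^2}{\bar\sigma_i^2}.$$
Lemma 3 now gives $\sum_l(\tau_l'-\tau_l)\ge\chi^2k_i^2/(\bar\sigma_iR_i)^2$. Summing over $i$ and using (6) proves (11).

For (12), use $\bar\sigma_i\le\Gamma(k_i!)^{-s/k_i}\le\Gamma(\mathrm e/k_i)^s$ and $\sum_ik_i^{2s+2}\ge d\,(k/d)^{2s+2}$. ∎

### 3.3. The linear rate

For $d\ge2$ and $\kappa>1$, let $\rho_d(\kappa)$ be the root $\rho\in(0,1)$ of
$$(\rho^{-2}-1)(1-\rho^{2d-2})=\Big(\frac{2\kappa}{\kappa^2-1}\Big)^2 . \tag{13}$$
The left-hand side decreases strictly from $\infty$ to $0$. Hence the root is unique and depends continuously on $\kappa$.

For $K>1$ we use the notation
$$\theta=\frac{K-1}{K+1},\qquad X=\rho_d(\sqrt K)^{-2},\qquad Y=X^{d-1}. \tag{14}$$
Equation (13) then has the three equivalent forms
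$$\theta^2(X-1)(Y-1)=(1-\theta^2)Y,\qquad Y-\theta^2=\theta^2X(Y-1),\qquad(\theta^2X-1)(Y-1)=1-\theta^2 . \tag{15}$$
In particular, $\theta^2X>1$.

**Theorem 3.** *Assume (4) with $d\ge2$, and let $\kappa(A_i)\le\kappa$ for all $i$, where $\kappa>1$. Let $x_{LS}$ be a least squares solution of (1). Then the FaFLSQR iterate satisfies*
$$\|A(x_k-x_{LS})\|\le\kappa\,\rho_d(\kappa)^{\,k-d}\,\|A(x_0-x_{LS})\| . \tag{16}$$

*Proof.* Replacing $b$ by its orthogonal projection onto the range of $A$ does not change the iterates (3). We may thus assume that $r_j=A(x_{LS}-x_j)$.

Fix $K>\kappa^2$, and scale each $P_i$ so that the nonzero eigenvalues of $C_i$ lie in $(1,K)$. All $w_j$ belong to the range of $C_i$, so both parts of Lemma 2 apply. We use the notation (14).

*Step 1: eliminating $g_l$.* Fix a preconditioner with $\nu\ge2$. For $l=1,\dots,\nu$, define
$$q_l=\frac{a_l+Kc_l}{K-1},\qquad \omega_l=\frac{Ka_l+c_l}{K-1},\qquad p_l=\frac{a_lc_l}{\omega_l}.$$
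Lemma 2 with $j=j_l$ gives $\tau_l'+a_l<K(\tau_l'-c_l)$. Together with the identity $(Ka+c)(a+Kc)=(K+1)^2ac+K(a-c)^2$, this shows that
$$\tau_l<c_l<q_l<\tau_l',\qquad p_l\le\theta^2q_l,\qquad K^{-1}\le\omega_l/q_l\le K. \tag{17}$$
Consider the function
$$h_l(t)=\frac K{t+a_l}-\frac1{t-c_l}=\frac{(K-1)(t-q_l)}{(t+a_l)(t-c_l)} .$$
It satisfies
$$\frac{K-1}{h_l(t)}-t=\omega_l\,\frac{t-p_l}{t-q_l}.$$
Subtracting (7) from $K$ times (8) gives $h_l(\tau_l)=h_{l-1}(\tau_l)$ for $l=2,\dots,\nu$. Therefore
$$\omega_l\,\frac{p_l-\tau_l}{q_l-\tau_l}=\omega_{l-1}\,\frac{\tau_l-p_{l-1}}{\tau_l-q_{l-1}} . \tag{18}$$
The right-hand side is positive, because $p_{l-1}<q_{l-1}<\tau_{l-1}'\le\tau_l$. Hence $\tau_l<p_l\le\theta^2q_l$.

*Step 2: a telescoping sum.* For $l=2,\dots,\nu$, put
$$\varphi_l=\log(q_l/\tau_l)>\log\theta^{-2},\qquad \psi_l=\log(\tau_l/q_{l-1})>0 .$$
For $\varphi>\log\theta^{-2}$ and $\psi>0$, define
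$$\Phi(\varphi)=\log\frac{\mathrm e^\varphi-1}{\theta^2\mathrm e^\varphi-1}=\log\theta^{-2}+\sum_{j\ge1}\frac{\theta^{-2j}-1}j\,\mathrm e^{-j\varphi},$$
$$\Psi(\psi)=\log\frac{\mathrm e^\psi-\theta^2}{\mathrm e^\psi-1}=\sum_{j\ge1}\frac{1-\theta^{2j}}j\,\mathrm e^{-j\psi}.$$
The series show that both functions are convex.

Inserting $p_l\le\theta^2q_l$ and $p_{l-1}\le\theta^2q_{l-1}$ into (18) gives
$$\log(\omega_l/\omega_{l-1})\ge\Phi(\varphi_l)+\Psi(\psi_l).$$
Since $\varphi_l+\psi_l=\log(q_l/q_{l-1})$, the last part of (17) yields
$$\sum_{l=2}^\nu\big[\Phi(\varphi_l)+\Psi(\psi_l)-\varphi_l-\psi_l\big]\le\log\frac{\omega_\nu/q_\nu}{\omega_1/q_1}\le2\log K. \tag{19}$$

*Step 3: a tangent plane.* Let
$$\gamma=\frac{X(Y-1)}{X-1}=X+X^2+\dots+X^{d-1}\ge d-1\ge1 .$$
By (15), $\Phi(\log X)=\log(Y/\theta^2)$ and $\Psi(\log Y)=\log(\theta^2X)$. So the bracket in (19) vanishes at $(\log X,\log Y)$. Again by (15),
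$$\Phi'(\log X)=-\frac{X(1-\theta^2)}{(X-1)(\theta^2X-1)}=-\gamma,\qquad \Psi'(\log Y)=-\frac{Y(1-\theta^2)}{(Y-1)(Y-\theta^2)}=-\frac1\gamma .$$
Convexity now gives
$$\begin{aligned}\Phi(\varphi)+\Psi(\psi)-\varphi-\psi&\ge(1+\gamma)(\log X-\varphi)+(1+\gamma^{-1})(\log Y-\psi)\\&=D\log X-(\gamma-\gamma^{-1})\varphi-(1+\gamma^{-1})(\varphi+\psi),\end{aligned} \tag{20}$$
where
$$D=(\gamma-\gamma^{-1})+d(1+\gamma^{-1})=2d+\frac{(\gamma-1)(\gamma-d+1)}\gamma\ge2d .$$

*Step 4: adding over the preconditioners.* Put $\Lambda=\log(t_k/t_0)$. Insert (20) into (19), and sum over all preconditioners that are used at least twice. Only the first use of each preconditioner is left out, so there are at least $k-d$ terms.

Since $[\tau_l,q_l]\subset[\tau_l,\tau_l']$, property (6) shows that the sum of all $\varphi_l$ is at most $\Lambda$. For each single preconditioner, $\sum_l(\varphi_l+\psi_l)=\log(q_\nu/q_1)\le\Lambda$. Consequently,
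$$(k-d)D\log X-(\gamma-\gamma^{-1})\Lambda-(1+\gamma^{-1})\,d\Lambda\le2d\log K\le D\log K .$$
Dividing by $D$ gives $\Lambda\ge(k-d)\log X-\log K$, that is,
$$\|r_k\|\le\sqrt K\,\rho_d(\sqrt K)^{k-d}\,\|r_0\| .$$
Letting $K\downarrow\kappa^2$ proves (16). ∎

**Remark.** For fixed $d$ and $\kappa\to\infty$, equation (13) gives
$$1-\rho_d(\kappa)\sim\frac1{\kappa\sqrt{d-1}} .$$
For fixed $\kappa$ and $d\to\infty$, the factor $\rho_d(\kappa)$ increases to the steepest descent factor $(\kappa^2-1)/(\kappa^2+1)$.

For a uniform estimate, let $\kappa\ge2$ and $\lambda=\log\rho_d(\kappa)^{-2}$. The left-hand side of (13) is at least $\lambda^2$, so $\lambda\le4/3$. That side is then comparable to $\lambda\min\{1,(d-1)\lambda\}$. Hence, with absolute constants,
$$\frac1{\log(1/\rho_d(\kappa))}\asymp\kappa\min\{\sqrt d,\kappa\}.$$
For example, if $\kappa=100$, one decimal digit costs asymptotically about $115$ iterations in the worst case with a fixed preconditioner. It costs about $230$ with two preconditioners, $457$ with five, and $11\,500$ with no restriction on their number.

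## 4. Comparison to FLSQR

FLSQR and FaFLSQR agree for a fixed preconditioner, and they reach similar accuracy in the experiments of [10]. With two preconditioners, their worst cases are very different. Preconditioners used for regularization are often diagonal, so we first show that this restriction does not exclude our examples.

**Lemma 4.** *For any SPD matrices $C_1,\dots,C_d$ of order $m$, there are a matrix $A\in\mathbb R^{m\times(d+1)m}$ with $AA^T=I$ and diagonal SPD matrices $P_i$ such that $AP_i^{-1}A^T=C_i$ for all $i$.*

*Proof.* For small $\varepsilon>0$, the matrices $B_i=\varepsilon(C_i-\varepsilon I)$ and $B_0=I-\sum_{i=1}^dB_i$ are SPD. Put $A=[B_0^{1/2},B_1^{1/2},\dots,B_d^{1/2}]$. Let $P_i^{-1}$ be diagonal, with entries $\varepsilon+\varepsilon^{-1}$ on block $i$ and $\varepsilon$ elsewhere. Then $AA^T=I$ and $AP_i^{-1}A^T=\varepsilon I+\varepsilon^{-1}B_i=C_i$. ∎

**Theorem 4.** *For every $m\ge3$, there are a consistent problem (1) with $m$ rows and diagonal SPD matrices $P_1,P_2$ with $\kappa(A_1),\kappa(A_2)<6$, such that FLSQR with $M_1=P_1$ and $M_j=P_2$ for $j\ge2$ satisfies*
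$$\|\tilde r_k\|\ge\tfrac{\sqrt3}2\,\|r_0\|,\qquad k=1,\dots,m-1 .$$

*Proof.* Apply Lemma 4 to
$$C_1=\begin{bmatrix}1&2\\2&5\end{bmatrix}\oplus I_{m-2},\qquad C_2=\operatorname{tridiag}(2,5,2).$$
The extreme eigenvalues of $C_1$ are $3\pm2\sqrt2$, and those of $C_2$ lie in $(1,9)$. Thus $\kappa(A_1)=3+2\sqrt2$ and $\kappa(A_2)<3$.

Take $x_0=0$ and $b=e_1$. Since $AA^T=I$, we have $\tilde v_j=A^T\tilde u_j$. By induction, $\tilde u_j=e_j$ and
$$A\tilde z_1=e_1+2e_2,\qquad A\tilde z_j=2e_{j-1}+5e_j+2e_{j+1}\quad(2\le j\le m-1).$$
All these vectors are orthogonal to $y=\big((-1/2)^{j-1}\big)_{j=1}^m$. Hence $y^T\tilde r_k=y^Tb=1$ for $k<m$. As $\|y\|^2<4/3$, the claim follows. ∎

For the same data, Theorem 3 shows that FaFLSQR achieves $\|r_k\|\le6\,(0.85)^{k-2}\|r_0\|$ for $k\ge2$, independently of $m$. The norms $\|A_i\|$ and the numbers $R_i$ for $\delta=0$ are also bounded independently of $m$. So FLSQR satisfies none of (9), (11) and (16).

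For $AA^T=I$, the FLSQR residuals are those of flexible GMRES for the identity matrix. Stalling of flexible GMRES under inaccurate preconditioning is known [6]. The example shows that a single switch is enough to cause it.

## 5. Worst-case examples

To prove sharpness, we prescribe the convergence curve and run the elimination of Lemma 2 backwards. Describing worst cases through Gram matrices is familiar from performance estimation [3].

**Lemma 5.** *Let $0<t_0<\dots<t_k$, $J\subset\{1,\dots,k\}$ and $0\le\mu^-<\mu^+$. Let $0<f_j^-\le f_j^+$ for $j=0,\dots,k$, and put $\hat f_j^\pm=f_j^\pm-\mu^\pm(t_j-t_{j-1})$ for $j\ge1$. Assume that $\hat f_j^\pm=f_{j-1}^\pm$ for $j\notin J$, and that*
$$\hat f_j^+<0<\hat f_j^-,\qquad\frac1{f_{j-1}^-}-\frac1{\hat f_j^-}=\frac1{f_{j-1}^+}-\frac1{\hat f_j^+}\qquad\text{for }j\in J. \tag{21}$$
*Define*
$$F_j^\pm=\big[f_j^\pm+\mu^\pm(t_{\min(l,l')}-t_j)\big]_{l,l'=j}^k .$$
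*Then there is a symmetric matrix $G$, indexed by $0,\dots,k$, such that*
$$F_0^-\preceq G\preceq F_0^+,\qquad \operatorname{rank}(G-F_0^-)\le|J|,\qquad G_{j-1,l}=0\ \text{ for } j\in J,\ l\ge j .$$

*Proof.* See the appendix. ∎

**Theorem 5.** *Let $d\ge2$, and let $P_1,\dots,P_d$ be used cyclically.*

*(a) For every $\kappa>1$ and $k\ge1$, there are a consistent problem and preconditioners with $\kappa(A_i)\le\kappa$ for which FaFLSQR gives*
$$\|r_j\|=\rho_d(\kappa)^j\|r_0\|,\qquad j=0,\dots,k.$$

*(b) The number $\sqrt{d-1}$ in (9) cannot be replaced by a smaller number independent of $k$, even for $\delta=0$.*

*(c) For every $s\ge0$ and $k\ge d$, there are a consistent problem, preconditioners and $\Gamma,R>0$ that satisfy the assumptions of (12) with $\delta=0$, and for which*
$$\|r_k\|\ge3^{-s-2}\,\Gamma R\,\frac{d^{\,s+1/2}}{k^{\,s+1}} .$$

*In each part, $A$ can be any prescribed nonsingular matrix of order $k+1$. Alternatively, all $P_i$ can be diagonal, with a suitable underdetermined $A$.*

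*Proof.* We begin with a construction common to all parts. Given $0<t_0<\dots<t_k$, put $t_{-1}=0$ and
$$w_j=\sum_{l=0}^j\sqrt{t_l-t_{l-1}}\;e_{l+1}\in\mathbb R^{k+1},\qquad b=w_0/t_0,\qquad x_0=0 .$$
The $w_j$ form a basis with Gram matrix $H=[t_{\min(j,j')}]$, and $w_j^Tb=1$ for all $j$.

Let $J_i=\{1\le j\le k:\ j\equiv i\bmod d\}$. Suppose that for each $i$ we have an SPD matrix $G$ with the zero pattern of Lemma 5 for $J=J_i$. Define the SPD matrix $C_i$ by $w_j^TC_iw_{j'}=G_{j,j'}$. Choose $A$ and $P_i$ with $AP_i^{-1}A^T=C_i$. This can be done by Lemma 4, or by taking $P_i=A^TC_i^{-1}A$ for a given nonsingular $A$.

We claim that FaFLSQR then has the residuals $r_j=w_j/t_j$, so that $\|r_j\|^{-2}=t_j$. This holds for $j=0$. Assume it for all indices below $j$.

For $l\le j$, the vector $AM_l^{-1}A^Tr_{l-1}$ is orthogonal to $w_l,\dots,w_k$, but not to $w_{l-1}$. These $j$ vectors are therefore independent, and they span the orthogonal complement of $\operatorname{span}\{w_j,\dots,w_k\}$. By (3), $r_j$ is the orthogonal projection of $b$ onto $\operatorname{span}\{w_j,\dots,w_k\}$. This projection is $w_j/t_j$, because $w_l^Tb=1=w_l^Tw_j/t_j$ for $l\ge j$. The claim follows.

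It remains to construct $G$ for a fixed $i$. Let $\ell(j)$ be the largest integer, possibly nonpositive, with $\ell(j)\le j$ and $\ell(j)\equiv i\bmod d$. Let $\mathbf 1$ be the vector of ones.

*(a)* Put $K=\kappa^2$ and use the notation (14). Take $\mu^-=1$, $\mu^+=K$ and
$$t_j=X^j,\qquad f_j^-=X^j+\theta X^{\ell(j)},\qquad f_j^+=K\big(X^j-\theta X^{\ell(j)}\big).$$
Then $f_j^+-f_j^-=(K-1)(X^j-X^{\ell(j)})\ge0$, and $\hat f_j^\pm=f_{j-1}^\pm$ for $j\notin J_i$.

For $j\in J_i$, we have $\ell(j)=j$ and $\ell(j-1)=j-d$. After division by $X^{j-1}$, the numbers $f_{j-1}^-,\hat f_j^-,f_{j-1}^+,\hat f_j^+$ become
$$1+\theta/Y,\qquad1+\theta X,\qquad K(1-\theta/Y),\qquad K(1-\theta X).$$
The last one is negative, since $\theta X>\theta^2X>1$. The equation in (21) reads
$$\frac{\theta(XY-1)}{(Y+\theta)(1+\theta X)}=\frac{\theta(XY-1)}{K(Y-\theta)(\theta X-1)} .$$
It holds because $K=(1+\theta)/(1-\theta)$ and, by (15),
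$$(1-\theta)(Y+\theta)(1+\theta X)-(1+\theta)(Y-\theta)(\theta X-1)=2\big[Y-\theta^2-\theta^2X(Y-1)\big]=0 .$$
Lemma 5 gives a matrix $G$ with
$$H+\theta X^{\ell(0)}\mathbf 1\mathbf 1^T\preceq G\preceq K\big(H-\theta X^{\ell(0)}\mathbf 1\mathbf 1^T\big).$$
Hence $I\preceq C_i\preceq KI$, so $\kappa(A_i)\le\kappa$. Finally, $\|r_j\|=X^{-j/2}=\rho_d(\kappa)^j$.

*(b)* Fix $\varepsilon\in(0,1)$, and put
$$\zeta=\frac1{d-1+\varepsilon}+\frac1{1-\varepsilon},\qquad N=\lceil k/d\rceil,\qquad R^2=\varepsilon^{-1}+N\zeta .$$
Take $\mu^-=0$, $\mu^+=1$ and
$$t_j=j+d,\qquad f_j^+=\varepsilon+j-\ell(j),\qquad \frac1{f_j^-}=\frac1\varepsilon+\zeta\,\big|\{l\in J_i:l>j\}\big| .$$
Then $0<f_j^-\le\varepsilon\le f_j^+$, and $\hat f_j^\pm=f_{j-1}^\pm$ for $j\notin J_i$. For $j\in J_i$, we have $f_{j-1}^+=d-1+\varepsilon$ and $\hat f_j^+=\varepsilon-1$. So (21) holds, with both sides of the equation equal to $\zeta$.

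Since $f_0^-\ge R^{-2}$ and $f_0^+<t_0$, Lemma 5 gives a matrix $G$ of rank at most $N+1$ with
$$R^{-2}\mathbf 1\mathbf 1^T\preceq G\preceq H.$$
Replace $G$ by $G+\varepsilon'I$ with $\varepsilon'>0$. This matrix is SPD and has the required zero pattern. The resulting $C_i$ satisfies $R^{-2}bb^T\preceq C_i$. For $\delta=0$, this means $R_i^2=b^TC_i^{-1}b\le R^2$. As $\varepsilon'\to0$, the matrix $C_i$ tends to a matrix of norm at most $1$ and rank at most $N+1$.

We have $\|r_k\|=(k+d)^{-1/2}$. Any number that can replace $\sqrt{d-1}$ in (9) is therefore at least
$$\frac{k+1}{R\sqrt{k+d}}\ \longrightarrow\ \sqrt{d/\zeta}=\sqrt{(d-1+\varepsilon)(1-\varepsilon)}\qquad(k\to\infty).$$
Now let $\varepsilon\to0$.

*(c)* Use the construction of (b) with $\varepsilon=1/2$. Then $\zeta<3$ and $N\le2k/d$, so $R^2\le10k/d$. Also $\|r_k\|\ge(2k)^{-1/2}$.

Put $\Gamma=2(3k/d)^s\ge2(N+1)^s$. For small $\varepsilon'$, the limiting norm and rank of $C_i$ give $\sigma_j(A_i)\le\Gamma j^{-s}$ for all $i,j$. Finally,
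$$\frac{\|r_k\|}{\Gamma R}\ge\frac{3^{-s}}{2\sqrt{20}}\,\frac{d^{\,s+1/2}}{k^{\,s+1}},$$
and $2\sqrt{20}<9$. ∎

**Remark.** Let $E_k$ be the supremum of $\|A(x_k-x_{LS})\|/\|A(x_0-x_{LS})\|$ over all problems, preconditioners and orders admitted in Theorem 3. Theorems 3 and 5(a) give
$$\rho_d(\kappa)^k\le E_k\le\kappa\,\rho_d(\kappa)^{k-d},\qquad\text{hence}\qquad\lim_{k\to\infty}E_k^{1/k}=\rho_d(\kappa).$$
In particular, no adaptive switching rule has a worse asymptotic factor than the cyclic order.

## 6. Conclusions

With $d\ge2$ SPD preconditioners and condition numbers at most $\kappa$, the worst-case asymptotic factor of FaFLSQR is the root of (13), even if the preconditioner changes at every step. The cost of flexibility grows like $\sqrt d$ until $d$ is of order $\kappa^2$, and the same square root appears in the residual bound (9) for ill-posed problems. These results depend only on (3), so they hold for FCGLS as well. They fail for FLSQR.

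The bounds concern residual norms of the non-hybrid iterates in exact arithmetic. They do not estimate the reconstruction error for noisy data, and we do not claim that the prefactor $\kappa\rho_d(\kappa)^{-d}$ in (16) is optimal. Weights that never repeat, such as the sparsity weights used in [10], are covered only by taking $d=k$. It would be useful to know what replaces $d$ when the weights range over a continuous family with few parameters.

## 7. Appendix

*Proof of Lemma 5.* For $j=k,k-1,\dots,0$, we construct a symmetric matrix $G^{(j)}$, indexed by $j,\dots,k$, with $F_j^-\preceq G^{(j)}\preceq F_j^+$. Each $G^{(j)}$ will be the trailing principal submatrix of $G^{(j-1)}$. Start with $G^{(k)}=[f_k^-]$, for which $G^{(k)}-F_k^-=0$.

Suppose first that $j\in J$. The common value in (21) is positive; call it $1/g$. The signs of $\hat f_j^\pm$ give $f_{j-1}^-<g<f_{j-1}^+$, and
$$\hat f_j^\pm=f_{j-1}^\pm+\frac{(f_{j-1}^\pm)^2}{g-f_{j-1}^\pm}.$$
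Put $G^{(j-1)}=[g]\oplus G^{(j)}$, which creates the required zeros. The first row of $G^{(j-1)}-F_{j-1}^\pm$ is
$$(g-f_{j-1}^\pm,\,-f_{j-1}^\pm,\,\dots,\,-f_{j-1}^\pm).$$
By the formula for $\hat f_j^\pm$, the Schur complement of the first entry is $G^{(j)}-F_j^\pm$. The first entry is positive for the sign $-$ and negative for the sign $+$. Hence $F_{j-1}^-\preceq G^{(j-1)}\preceq F_{j-1}^+$, and the rank of the difference from the lower bound increases by one.

Suppose now that $j\notin J$. Then $F_j^\pm$ is the trailing principal submatrix of $F_{j-1}^\pm$. The matrix
$$\Delta=F_{j-1}^+-F_{j-1}^-=(f_{j-1}^+-f_{j-1}^-)\mathbf 1\mathbf 1^T+(\mu^+-\mu^-)\big[t_{\min(l,l')}-t_{j-1}\big]_{l,l'=j-1}^k$$
is positive semidefinite. With $\Delta'=F_j^+-F_j^-$, it can therefore be written as
$$\Delta=\begin{bmatrix}\Delta_0&h^T\Delta'\\\Delta'h&\Delta'\end{bmatrix},\qquad\Delta_0\ge h^T\Delta'h,$$
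for some vector $h$. Put $E=[h,\ I]$, so that $E^T\Delta'E\preceq\Delta$, and define
$$G^{(j-1)}=F_{j-1}^-+E^T\big(G^{(j)}-F_j^-\big)E .$$
Its trailing principal submatrix is $G^{(j)}$, and
$$0\preceq G^{(j-1)}-F_{j-1}^-\preceq E^T\Delta'E\preceq\Delta .$$
The rank of the difference from the lower bound does not increase.

The matrix $G=G^{(0)}$ has all the stated properties. ∎
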